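# Efficient extended rank regression with arbitrary ties and many features

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended rank likelihood allows the coefficients of a monotonically transformed linear model to be estimated without estimating the transformation. Hoff and Basu (2026) proved that its posterior mean is asymptotically efficient for binary outcomes, i.i.d. features and a fixed number $p$ of coefficients, and conjectured efficiency for all ordinal outcomes. We prove a finite-sample theorem that holds for every non-decreasing transformation, for deterministic designs, and for $p$ growing with the sample size $n$. For sub-Gaussian designs, three errors are at most $p/\sqrt n$ times a power of $\log n$: the remainder in the efficient linear expansion of the estimator, the Berry–Esseen error of each contrast, and the total variation distance from the posterior to its efficient normal approximation. The bounds do not depend on the number or the sizes of the outcome categories. The resulting range of dimensions is optimal up to logarithmic factors, as we show that the estimator can be asymptotically biased when $p$ is proportional to $\sqrt n$.

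*Keywords:* Bernstein–von Mises theorem, Berry–Esseen bound, increasing dimension, ordinal data, rank likelihood, semiparametric efficiency.

## 1 Introduction

Regression outcomes are often recorded on a scale whose ordering is more meaningful than its spacing. A standard model for such outcomes is $Y_i=G(Z_i)$, where $Z_i\sim N(x_i^\top\beta,1)$ independently for $i=1,\dots,n$ and $G$ is unknown and non-decreasing. Depending on $G$, the outcome may be binary, categorical, a count, continuous, or a mixture of these. Pettitt (1982, 1984) proposed basing inference for $\beta$ on the probability that the $Z_i$ are ordered consistently with the data. This extended rank likelihood (ERL), which Hoff (2007) also used for copulas, does not involve $G$.

Two cases in which the ERL loses no information are known. Bickel and Ritov (1997) treated strictly increasing $G$. Hoff and Basu (2026, Theorem 3) treated binary outcomes, showing that the posterior mean under a normal prior is efficient when the features are i.i.d. with six moments. They conjectured that the same holds for all ordinal data types and for log-concave priors. Both results are limit theorems in which the dimension $p$ and the function $G$ stay fixed.

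To see what such limits leave out, consider the rainfall data analyzed by Hoff and Basu. There are 3652 observations, 1097 distinct outcome values and 29 features, some of which are deterministic functions of time. The number of categories is comparable to $n$, and $p$ is comparable to $\sqrt n$. A theory for data of this shape should be uniform in $G$, should not need i.i.d. features, and should say how large $p$ can be.

Related work addresses parts of this problem. Li et al. (2022) prove efficiency of nonparametric maximum likelihood for fixed $p$, bounded features and continuous outcomes censored at both ends. Fan et al. (2020) study rank correlation estimators with increasing $p$, though these estimators are not designed to be efficient. Panov and Spokoiny (2015) give finite-sample posterior approximations that depend on the total number of parameters, which here would include all of the thresholds. Katsevich (2023) obtains the Bernstein–von Mises theorem under $p^2\ll n$ in parametric settings such as canonical generalized linear models.

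In this article we show that the ERL attains this parametric range, up to logarithms, whatever $G$ may be. The next section defines the ERL and the efficient score. In Section 3 we give a finite-sample expansion of the ERL score and deduce the main result, Theorem 2. Section 4 has three examples. The first recovers the theorem of Hoff and Basu and settles their conjectures, the second lets $p$ grow, and the third shows that efficiency can fail when $p$ is of order $\sqrt n$. Section 5 discusses limitations, and the proofs follow it.

## 2 Rank likelihood and efficient information

### 2.1 Extended rank likelihood

Let $X\in\mathbb R^{n\times p}$ be a deterministic matrix of rank $p$ with rows $x_i^\top$. The monotonically transformed linear model is
$$Z=\mu+\varepsilon,\qquad \mu=X\beta_0,\qquad \varepsilon\sim N_n(0,I),\qquad Y_i=G(Z_i).$$
After a linear change of parameter we may and do assume that $X^\top X=nI_p$. Define the convex cone
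$$S(y)=\{z\in\mathbb R^n: z_i<z_j\text{ whenever }y_i<y_j\}.$$
The log ERL is $l(\beta)=\log N_n(X\beta,I)\{S(Y)\}$.

For $m\in\mathbb R^n$, let $Q_m$ be $N_n(m,I)$ conditioned on $S(Y)$, and let $s(m)=\int(z-m)\,Q_m(dz)$. Then
$$\dot l(\beta)=X^\top s(X\beta),\qquad -\ddot l(\beta)=X^\top(I-\operatorname{Var}Q_{X\beta})X,\qquad \operatorname{Var}Q_m\preceq I. \tag{1}$$
The last inequality is Lemma 2 of Hoff and Basu (2026), a consequence of Brascamp and Lieb (1976). In particular, $l$ is concave.

Given a log-concave prior density $\pi$, possibly flat, the posterior $\Pi$ has density proportional to $\pi e^{l}$. Following Hoff and Basu, we call its mean the PERLE.

### 2.2 Efficient score

The benchmark is what can be learned from $Y$ itself when $G$ is unknown. For a bounded Lipschitz function $g$, the path $\eta\mapsto G\circ(\mathrm{id}+\eta g)^{-1}$ has score $\mathrm E[T_g\mid Y]$ at $\eta=0$, where
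$$T_g=\sum_{i=1}^n\{g'(Z_i)-g(Z_i)\varepsilon_i\}.$$
The score for $\mu_i$ is $\tilde s_i=\mathrm E[\varepsilon_i\mid Y_i]$. Let $s_i^*$ be the residual from projecting $\tilde s_i$ in $L_2$ onto the closed span of the variables $\mathrm E[T_g\mid Y]$, and let $W=\operatorname{Var}s^*$. Thus
$$a^\top Wa=\inf_g\operatorname{Var}\big(\mathrm E[a^\top\varepsilon+T_g\mid Y]\big)\le\|a\|^2. \tag{2}$$
The efficient score and efficient information for $\beta$ are
$$\Delta=X^\top s^*,\qquad J=X^\top WX.$$
For each $v$, the quantity $v^\top J^{-1}v$ is the supremum of the Cramér–Rao bounds for $v^\top\beta$ over these submodels. If $G$ takes finitely many values, $J^{-1}$ is the $\beta$-block of the inverse Fisher information of the ordered probit model. An estimator is efficient if it is asymptotically equivalent to
$$\beta^*=\beta_0+J^{-1}\Delta.$$

Call $t$ a *cut point* if $G(z)<G(z')$ whenever $z<t<z'$. Every non-constant $G$ has one. The indicator of $Z_i>t$ is then almost surely a function of $Y_i$, so Jensen's inequality in (2) gives
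$$v^\top Jv\ge\min_{\alpha\in\mathbb R}\sum_i\varpi(t-\mu_i)(x_i^\top v-\alpha)^2,\qquad \varpi=\frac{\phi^2}{\Phi(1-\Phi)}. \tag{3}$$
Here $\phi$ and $\Phi$ are the standard normal density and distribution function.

Although $s^*$ generally has no closed form, its distribution can be controlled uniformly in $G$:

**Lemma 1.** *There are absolute constants $c,n_0$ such that for $n\ge n_0$, any $\mu$ and $G$, and any $a\in\mathbb R^n$, with $\sigma^2=a^\top Wa$,*
$$\Pr\{|a^\top s^*|>(\log n)^c(\sigma+\|a\|_\infty)\}\le n^{-10}.$$
*If $\sigma>0$, then also $\sup_t|\Pr(a^\top s^*\le\sigma t)-\Phi(t)|\le(\log n)^c\|a\|_\infty/\sigma$.*

## 3 Rank-based estimation

Our bounds depend on the design and the signal through two numbers:
$$B^2=\max_{\|v\|=1}\ \max_{I\subset\{1,\dots,n\},\,|I|=p}\ \frac1p\sum_{i\in I}(x_i^\top v)^2,\qquad N=\#\{\lfloor\mu_1\rfloor,\dots,\lfloor\mu_n\rfloor\}.$$
The first measures the joint leverage of any $p$ observations, and satisfies $1\le B\le\max_i\|x_i\|\le B\sqrt p$. The second counts the unit intervals occupied by the latent means. For sub-Gaussian designs with bounded signal, both are $O_p(\sqrt{\log n})$.

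In the binary case, Hoff and Basu write the ERL as an integral over one threshold and apply a Laplace approximation. In general there may be $n-1$ thresholds, and we use invariance instead. The cone $S(Y)$ is preserved when the same increasing bijection is applied to every coordinate. Consequently any nuisance score can be added inside the expectation in (1) without changing it. For the least favorable nuisance score, the integrand turns out to be nearly constant under $Q_m$. This leads to the following expansion.

**Theorem 1.** *There are absolute constants $c,n_0$ such that the following holds for all $n\ge n_0$, all $X$ and $\beta_0$, every non-decreasing $G$, and each $D\in[p+N,n]$. With probability at least $1-n^{-2}$,*
$$\|\dot l(\beta)-\Delta+J(\beta-\beta_0)\|\le(\log n)^cBND\qquad\text{whenever }n\|\beta-\beta_0\|^2\le D.$$
*If $G$ is strictly increasing, then with probability at least $1-n^{-2}$ all such $\beta$ also satisfy*
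$$Q_{X\beta}\{z:\|z-Z\|^2\le(\log n)^cND\}\ge1-n^{-2}.$$

Concavity turns this local statement into one about the whole posterior. Let $\lambda\le 1$ be the smallest eigenvalue of $J/n$, and suppose that $\lambda>0$. Suppose also that $\log\pi$ is finite and $A$-Lipschitz on the unit ball about $\beta_0$. Define
$$\epsilon_n=\frac{(\log n)^{c_0}}{\sqrt n}\cdot\frac{BN(p+N)+A}{\lambda^{3/2}}.$$

**Theorem 2.** *There are absolute constants $c_0,n_0$ such that the following holds for every non-decreasing $G$ whenever $n\ge n_0$ and $\epsilon_n\le\sqrt p$. Let $\hat\beta$ be the PERLE, a posterior mode, or a maximizer of the ERL. With probability at least $1-1/n$, the posterior is proper, $\hat\beta$ exists, and*
$$\|J^{1/2}(\hat\beta-\beta^*)\|\le\epsilon_n, \tag{4}$$
$$d_{\rm TV}\{\Pi,\ N_p(\beta^*,J^{-1})\}\le\epsilon_n. \tag{5}$$
*Moreover, however $\hat\beta$ is defined on the exceptional event,*
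$$\sup_{\|v\|=1}\sup_t\big|\Pr\{v^\top J^{1/2}(\hat\beta-\beta_0)\le t\}-\Phi(t)\big|\le\epsilon_n. \tag{6}$$

The transformation enters $\epsilon_n$ only through $\lambda$, which by (3) can be bounded below using a single cut point. So $G$ may change with $n$, may have infinitely many atoms or none, and may have categories too rare to be observed. When $\epsilon_n\to0$, the PERLE is efficient and equal-tailed posterior intervals for contrasts have asymptotically correct frequentist coverage.

## 4 Examples

In this section the design is random and independent of $\varepsilon$. Theorem 2 is applied conditionally on it, after normalization. Its conclusions are unaffected by a linear change of parameter.

### 4.1 A fixed number of features

We first use the design assumptions of Hoff and Basu.

**Corollary 1.** *Let $p$, $\beta_0$ and a non-constant $G$ be fixed. Let the $x_i$ be i.i.d. with $\mathrm E\|x_i\|^6<\infty$ and nonsingular variance, and let $\pi$ be a fixed positive log-concave density. Then $\epsilon_n=O_p(n^{-1/21}(\log n)^{c_0})$, and so*
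$$\sqrt n(\hat\beta-\beta^*)=o_p(1),\qquad J^{1/2}(\hat\beta-\beta_0)\xrightarrow{d}N_p(0,I).$$

If $G$ takes finitely many values, $\beta^*$ is the usual first-order expansion of the ordered probit maximum likelihood estimator $\tilde\beta$. Hence $\sqrt n(\hat\beta-\tilde\beta)=o_p(1)$. The case of two values and a normal prior is Theorem 3 of Hoff and Basu (2026).

### 4.2 A growing number of features

Now let the dimension, the coefficients and the transformation all depend on $n$.

**Corollary 2.** *Let the $x_i$ be i.i.d. with mean zero, identity variance and bounded sub-Gaussian norm. Suppose that $\|\beta_0\|$ is bounded, that $G$ has a cut point in a fixed bounded interval, and that the prior is flat or $N_p(0,v_0I)$ with $v_0\ge1/p$. There is an absolute constant $c$ such that, if $p\le n/(\log n)^{2c}$, then with probability tending to one the design satisfies the conditions of Theorem 2 with*
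$$\epsilon_n\le p(\log n)^c/\sqrt n.$$

For fixed $p$ this is the classical $n^{-1/2}$ rate up to logarithms. Efficiency and posterior normality hold when $p=o(\sqrt n/(\log n)^c)$. A weaker form of efficiency holds for all $p=o(n/(\log n)^{2c})$: the remainder in (4) is then $o_p(\sqrt p)$, whereas the leading term $J^{1/2}(\beta^*-\beta_0)$ has mean squared norm $p$.

### 4.3 The critical dimension

The restriction to $p\ll\sqrt n$ cannot be removed. Let $n$ be even and let $u\in\{-1,1\}^n$ have sum zero. Let the columns of $U$ be a uniformly distributed orthonormal $(p-1)$-frame orthogonal to $u$ and to the vector $\mathbf 1$ of ones.

**Theorem 3.** *Let $X=[u,\sqrt nU]$ and $\beta_0=(1,0,\dots,0)^\top$, let $G$ be strictly increasing, and let the prior be flat. Suppose that $p/\sqrt n\to\gamma\in(0,\infty)$. Then $N=2$, $A=0$, $\lambda\ge\varpi(1)$ and $B=O_p(\sqrt{\log n})$, but the PERLE satisfies*
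$$\sqrt n(\hat\beta_1-1)\xrightarrow{d}N(\gamma/2,\sigma^2)$$
*for a constant $\sigma\in(0,\infty)$.*

In this example the irrelevant features inflate the estimate by a factor of about $(1-p/n)^{-1/2}$. A similar inflation is known for maximum likelihood in logistic regression (Sur and Candès, 2019).

## 5 Discussion

Theorem 2 shows that the ERL is efficient simultaneously over all patterns of ties, and that an unknown transformation reduces the usual parametric range $p\ll\sqrt n$ by at most a logarithmic factor.

The results have some limitations. We have not optimized the powers of $\log n$, so the bounds describe rates and are not numerical guarantees at moderate sample sizes. We also do not determine whether $p=o(\sqrt n)$ alone suffices in Corollary 2. Finally, the design must be fixed or independent of the errors, which excludes lagged outcomes as features.

## Proofs

We first derive Theorems 2 and 3 and the corollaries from Theorem 1 and Lemma 1. Those two results share a longer argument, given afterwards.

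Throughout, $n$ exceeds a large absolute constant and $R=10\sqrt{\log n}$, so that $\phi(R)\le n^{-50}$. The letter $c$ denotes an absolute constant that may change between occurrences. We write $u\lesssim v$ for $u\le R^cv$, and $\tilde O(v)$ for a term whose absolute value is $\lesssim v$. The notation $O(\cdot)$ hides no logarithms.

### Proof of Theorem 2

Put $\zeta=J^{-1/2}\Delta$. For a unit vector $v$ we have $v^\top\zeta=a^\top s^*$ with $a=XJ^{-1/2}v$. Here $a^\top Wa=1$ and
$$\|a\|_\infty\le B\sqrt{p/(n\lambda)}\le1,$$
the last step because $\epsilon_n\le\sqrt p$. Applying Lemma 1 to each coordinate gives $\|\zeta\|\lesssim\sqrt p$ with probability at least $1-n^{-9}$.

Use the coordinate $w=J^{1/2}(\beta-\beta^*)$, and set $r=8\sqrt{p\log n}$. The ball $\|w\|\le r$ lies in $\{n\|\beta-\beta_0\|^2\le D\}$ for $D=R^c(p+N)/\lambda$. If $c_0$ is large, $\epsilon_n\le\sqrt p$ implies $D\le n$. By Theorem 1, with probability at least $1-1/n$ the log posterior on this ball equals
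$$-\|w\|^2/2+\varphi(w),$$
where $\varphi$ has Lipschitz constant $\lesssim(BND+A)/\sqrt{n\lambda}$. For $c_0$ large, this constant is at most $\delta=\epsilon_n/\log n$.

The log posterior is smaller on $2\delta<\|w\|\le r$ than at zero. By concavity a mode exists, and all modes have $\|w\|\le2\delta$. The same argument applies to $l$.

Extend $\varphi$ to a $\delta$-Lipschitz function on $\mathbb R^p$, and let $\tilde\Pi$ have density proportional to $e^{-\|w\|^2/2+\varphi(w)}$. Integration by parts shows that its mean is $\mathrm E_{\tilde\Pi}\nabla\varphi$, which has norm at most $\delta$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) gives
$$\mathrm{KL}\{\tilde\Pi\,\|\,N_p(0,I)\}\le\tfrac12\mathrm E_{\tilde\Pi}\|\nabla\varphi\|^2\le\delta^2/2.$$
By Pinsker's inequality the total variation distance is at most $\delta/2$. Kasprzak et al. (2022) use this inequality in a similar way for Laplace approximations.

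The measures $\Pi$ and $\tilde\Pi$ agree conditionally on the ball. Along any ray, at radii of at least $r/2$, their radial densities (including the Jacobian) have logarithmic derivative at most
$$2p/r-r/2+\delta\le-r/4.$$
For $\Pi$ this uses concavity. Hence $\Pi$ is proper, and both measures give probability at most $e^{-rt/4}$ to $\{\|w\|>r/2+t\}$. Their masses and first absolute moments outside the ball are therefore at most $n^{-4}$. This proves (4) and (5).

Finally, we have shown that $\|J^{1/2}(\hat\beta-\beta_0)-\zeta\|\le2\delta$ with probability at least $1-1/n$. By Lemma 1, the left side of (6) is at most $2\delta+1/n+R^cB\sqrt{p/(n\lambda)}\le\epsilon_n$. ∎

### Proof of Corollary 1

The matrix $X^\top X/n$ has a nonsingular limit, so normalization changes only constants. Thus $A=O_p(1)$ and $B=O_p(n^{1/6})$. Occupying $N$ unit intervals forces $N^7=O(1+\sum_i\mu_i^6)$, so $N=O_p(n^{1/7})$.

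For a cut point $t$, the matrix
$$\frac1n\sum_i\varpi(t-\mu_i)\,(1,x_i^\top)^\top(1,x_i^\top) \tag{7}$$
has a positive definite limit. By (3), $1/\lambda=O_p(1)$. The rate follows from $\frac16+\frac27-\frac12=-\frac1{21}$, and the two limits follow from (4) and (6). ∎

### Proof of Corollary 2

Suppose a $k\times p$ matrix $M$ has i.i.d. rows with bounded sub-Gaussian norm and second moment matrix $\Sigma$. With probability at least $1-2e^{-y}$,
$$\|M^\top M/k-\Sigma\|=O\big(\sqrt{(p+y)/k}+(p+y)/k\big) \tag{8}$$
(Vershynin, 2012, Theorem 5.39 and Remark 5.40). Taking $k=n$ shows that normalization changes only constants. Taking $k=p$ and $y=2p\log n$, with a union bound over sets of rows, gives $B=O_p(\sqrt{\log n})$. Also $N\le2\max_i|\mu_i|+2=O_p(\sqrt{\log n})$ and $A=O_p(p)$.

By (8), the matrix (7) is within $o_p(1)$ of its mean. For unit $v\in\mathbb R^{p+1}$ and a large constant $K$, Cauchy–Schwarz gives
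$$\mathrm E[\{(1,x_i^\top)v\}^2;\ |\mu_i|\le K]\ge1/2.$$
Since $\varpi$ is bounded below on compact sets, (3) gives $1/\lambda=O_p(1)$. Substituting these bounds into $\epsilon_n$ proves the claim. ∎

### Proof of Theorem 3

The bound on $\lambda$ is (3) with $t=0$. Let $P$ be the projection onto $\{\mathbf 1,u\}^\perp$. We may take $U=P\Gamma(\Gamma^\top P\Gamma)^{-1/2}$ with $\Gamma$ a standard Gaussian matrix. Any $p$ rows of $P\Gamma$ are distributed as a contraction applied to a $p\times(p-1)$ standard Gaussian matrix. So (8) bounds $B$ as before, and Theorem 2 applies with $\epsilon_n\lesssim1$.

Consider the joint posterior in which $z\sim Q_{X\beta}$ given $\beta$. Given $z$, we have $\beta_1\sim N(u^\top z/n,1/n)$. Put $\kappa=(p-1)/(n-2)$. Integrating out $\beta$ and the average of $z$ leaves the following law for the centered vector, on the cone $S(Y)\cap\mathbf 1^\perp$:
$$\Pi_p(dz)\propto\exp\{-(1-\kappa)\|Pz\|^2/2+H(z)\}\,dz,\qquad H(z)=\tfrac12z^\top(UU^\top-\kappa P)z.$$
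Let $\Pi_1$ be the corresponding law when $u$ is the only feature. Let $\Pi'$ be $\Pi_p$ with $H$ omitted. By scaling, $\Pi'$ is the law of $(1-\kappa)^{-1/2}z$ for $z\sim\Pi_1$. We show that $d_{\rm TV}(\Pi_p,\Pi')\to0$ in probability.

Let $z_0=(1-\kappa)^{-1/2}(Z-\bar Z\mathbf 1)$, which is within $O_p(1)$ of $Z-\bar Z\mathbf 1$. Let $\mathcal K$ be the ball of radius $n^{1/3}$ about $z_0$. The proof of Theorem 2 shows that the posterior concentrates on $n\|\beta-\beta_0\|^2\lesssim p$. Applying the second part of Theorem 1 to both models gives, in probability,
$$\Pi_p(\mathcal K)\to1,\qquad \Pi'\{\|z-z_0\|\le R^c\}\to1.$$
By Borell's lemma (Borell, 1974), if a log-concave law gives mass at least $2/3$ to a ball, then the mass outside its $t$-fold dilation is at most $2^{-(t+1)/2}$ for $t\ge1$. Thus $\|z-z_0\|$ has exponential tails on the scale $R^c$ under $\Pi'$.

Now condition on $Z$, which is independent of $U$. For a unit vector $v$ in the range of $P$, $\|U^\top v\|^2$ has a beta distribution with mean $\kappa$. Its product with an independent $\chi^2_{n-2}$ variable is $\chi^2_{p-1}$. Jensen's inequality therefore gives
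$$\mathrm E_U\exp\{t(\|U^\top v\|^2-\kappa)\}\le\exp\{O(t^2p/n^2)\},\qquad |t|\le(n-2)/4.$$
For $z,z'\in\mathcal K$ we have $2\{H(z)-H(z')\}=(z-z')^\top(UU^\top-\kappa P)(z+z')$. With probability tending to one, $\|z+z'\|=O(\sqrt n)$ for all such pairs. Polarization and convexity of the exponential then give
$$\mathrm E_Ue^{2\{H(z)-H(z')\}}\le\exp\{O(\|z-z'\|^2p/n)\}\le\exp\{O(n^{-1/6}\|z-z'\|)\}.$$
By the exponential tails, the average of this bound over independent $z,z'\sim\Pi'(\cdot\mid\mathcal K)$ tends to one. With expectations taken under $\Pi'(\cdot\mid\mathcal K)$, the chi-squared divergence of $\Pi_p(\cdot\mid\mathcal K)$ from that law is
$$\mathrm Ee^{2H}/(\mathrm Ee^H)^2-1\le\mathrm Ee^{2H}\,\mathrm Ee^{-2H}-1.$$
It therefore tends to zero in probability, and so does $d_{\rm TV}(\Pi_p,\Pi')$.

In the one-feature model, (2) shows that $J=n/\sigma^2$ for a constant $\sigma$. Let $b^*$ be that model's $\beta^*$, so that $\sqrt n(b^*-1)\xrightarrow{d}N(0,\sigma^2)$ by Lemma 1. The laws $N(0,1/n)$ and $N(0,1/\{n(1-\kappa)\})$ merge in total variation. Hence, by (5) for the one-feature model, the posterior of $\beta_1$ in the full model is within $o_p(1)$ of $N((1-\kappa)^{-1/2}b^*,\sigma^2/n)$.

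This posterior is log-concave, so Borell's lemma gives uniform integrability after standardization. Thus
$$\hat\beta_1=(1-\kappa)^{-1/2}b^*+o_p(n^{-1/2}).$$
Since $\sqrt n\{(1-\kappa)^{-1/2}-1\}\to\gamma/2$, the result follows. ∎

### Proof of Theorem 1 and Lemma 1

Until the last step, suppose that $G$ takes finitely many values. No bound will depend on how many.

The cut points divide the line into intervals, which we call *cells*. Let $C_i$ be the cell containing $Z_i$, with possibly infinite endpoints $l_i<r_i$. Write $\partial C$ for the set of endpoints of $C$. A cell is *short* if its length $|C|$ is at most $1/R$, and *long* otherwise. It is *near $i$* if its distance from $\mu_i$ is at most $R$. On the event $\mathcal G=\{\max_i|\varepsilon_i|\le R\}$, which has probability at least $1-n^{-40}$, each $C_i$ is near $i$.

Let $P_i=N(\mu_i,1)$ have density $\phi_i$, and put
$$\Omega=\sum_iP_i,\quad \omega=\sum_i\phi_i,\quad w_i=\frac{\phi_i}{\omega},\quad \bar\phi_i=\phi_i+\phi(2R),\quad d(t)=\min_i|t-\mu_i|.$$
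We use three elementary facts.

**(F1)** The set $\{d\le5R\}$ is covered by $N$ intervals of length $10R+1$. On this set, $\sum_iw_i(t)|t-\mu_i|^k=O(R^k)$ for each fixed $k$, because terms with $|t-\mu_i|>6R$ contribute $O(1)$. Hence $(\log\omega)'=O(R)$ and $|(\log\omega)''|\lesssim1$ there.

**(F2)** Let $C$ be an interval at distance $\delta$ from $m$, and let $V\sim N(m,1)$. Then
$$\min(1,|C|)\sup_C\phi(\cdot-m)=O(1+\delta)\Pr(V\in C),\qquad \mathrm E[\,|V-m|\mid V\in C]\le1+\delta.$$
The first bound follows by integrating over the points of $C$ within $1/(1+\delta)$ of the point closest to $m$. The second is the usual bound on a truncated normal mean.

**(F3)** If $|v|\le2/R$, then $(1+|t+v-\mu_i|)^2\phi_i(t+v)\lesssim\bar\phi_i(t)$. To see this, treat $|t-\mu_i|\le2R$ and its complement separately. Also $\sum_i\bar\phi_i\le2\omega$ on $\{d\le R+1\}$.

For $z\in\mathbb R^n$ let $n_z(I)=\#\{i:z_i\in I\}$. Write $n_z(t)$ and $\Omega(t)$ for the values on $(-\infty,t]$. Given $\nu\ge\log^2n$, let $\mathcal T_\nu$ be the set of vectors $z$ without ties such that
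$$\big|\sqrt{n_z(I)}-\sqrt{\Omega(I)}\big|\le\sqrt\nu\quad\text{for all intervals }I, \tag{9}$$
$$|n_z(t)-\Omega(t)|\le\sqrt{\nu\omega(t)}+\nu\quad\text{for all }t\in R^{-1}\mathbb Z\text{ with }d(t)\le2R. \tag{10}$$
Put $\chi_i=(z_i-\mu_i)^21\{|z_i-\mu_i|>R\}$ and $\mathcal U_\nu=\{z\in\mathcal T_\nu:\sum_i\chi_i\le\nu\}$.

Call each interval $(j/R,(j+1)/R]$ a *patch*. A patch and its points are *dense* if $\omega\ge R^4\nu$ somewhere on it. All other points, including $\pm\infty$, are *sparse*. Dense patches meet $\{d\le R\}$, so there are $\lesssim N$ of them. By (F1), $\omega$ varies by a bounded factor within distance $2/R$ of a dense patch.

We compare a vector $z$ with $Z$ through the non-decreasing map $\tau(t)=z_{(n_Z(t))}$, where $z_{(k)}$ is the $k$th order statistic and $z_{(0)}=-\infty$. Its linearized displacement is
$$e(t)=\frac{\Omega(\tau(t))-\Omega(t)}{\omega(t)}\ \text{ for dense }t,\qquad e(t)=0\ \text{ for sparse }t.$$
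To measure remainders, let $\theta_i=\sup\{\bar\phi_i(t):\omega(t)\le R^5\nu\}$ and
$$\rho_i=\begin{cases}\min\{1,\nu/\omega(l_i)\}&\text{if $C_i$ is short,}\\[4pt] \min\Big\{1,\ \dfrac1{P_i(C_i)}\Big(\theta_i+\displaystyle\sum_{t\in\partial C_i\text{ dense}}\frac{\nu\bar\phi_i(t)}{\omega(t)}\Big)\Big\}&\text{if $C_i$ is long.}\end{cases}$$

We need four lemmas, whose proofs follow the present one. The first collects the basic estimates.

**Lemma 2.**

*(a) $\Pr(Z\notin\mathcal U_\nu)\le e^{-\nu/6}$.*

*(b) Let $Z,z\in\mathcal T_\nu$. If $t$ is dense, then*
$$|\tau(t)-t|+|e(t)|=O\big(\sqrt{\nu/\omega(t)}\big)\le1/R,\qquad|\tau(t)-t-e(t)|\lesssim\nu/\omega(t).$$
*If $t$ is sparse, then $\omega\le R^5\nu$ on the segment from $t$ to $\tau(t)$.*

*(c) On $\mathcal G$, outside an event of probability $e^{-\nu}$, we have $\sum_i[\rho_i+\min\{1,\nu/\omega(Z_i)\}]\lesssim N\nu$.*

The second shows that first-order terms in $e$ are small when their coefficients are centered at each cut point.

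**Lemma 3.** *Let $\xi_i(t,C)$ be deterministic numbers, indexed by cells $C$ and their dense endpoints $t$, such that*
$$P_i(C)|\xi_i(t,C)|\lesssim\bar\phi_i(t)\min(1,|C|),\qquad\sum_{t\text{ dense}}\Big|\sum_i\sum_{C:\,t\in\partial C}P_i(C)\xi_i(t,C)\Big|\le1.$$
*On $\mathcal G\cap\{Z\in\mathcal T_\nu\}$, outside an event of probability $e^{-\nu/6}$,*
$$\sup_{z\in\mathcal T_\nu}\Big|\sum_i\sum_{t\in\partial C_i}\xi_i(t,C_i)e(t)\Big|\lesssim N\nu.$$

When there are ties, $Q_\mu$ is not the conditional law of $Z$ given the observed ordering. The third lemma shows that its draws nevertheless look typical.

**Lemma 4.** *For each $\nu\ge\log^2n$, with probability at least $1-n^{-9}$,*
$$Q_{\mu+b}(\mathcal U_\nu^c)\le\exp(\|b\|^2/2+R^cN-\nu/12)\qquad\text{for all }b\in\mathbb R^n.$$

The fourth concerns the least favorable direction. For continuous outcomes this direction solves a Sturm–Liouville equation (see Bickel et al., 1993). We need regularity for the discrete version of that equation, uniformly over the cut points. For $a\in\mathbb R^n$, a bounded function $h$ and an interval $C$ with endpoints $l<r$, define
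$$\Psi_i^h(C,m)=\frac{\{h(r)-a_i\}\phi(r-m)-\{h(l)-a_i\}\phi(l-m)}{\Phi(r-m)-\Phi(l-m)}. \tag{11}$$
If $h$ is Lipschitz, this is the mean, under $N(m,1)$ conditioned on $C$, of
$$\psi_i^h(t,m)=\{a_i-h(t)\}(t-m)+h'(t).$$
We omit the argument $m$ when it equals $\mu_i$.

**Lemma 5.** *Let $\|a\|_\infty\le1$. There is a piecewise linear $h$ with $|h|\le1$ and $|h'(t)|\le(R+d(t))^c$ such that $a^\top s^*=\sum_i\Psi_i^h(C_i)$. At each cut point $t$, with left and right cells $C^-$ and $C^+$,*
$$\sum_i\phi_i(t)\{\Psi_i^h(C^+)-\Psi_i^h(C^-)\}=0. \tag{12}$$
*There is also a function $g$ with Lipschitz second derivative and $\max_{0\le j\le3}\|g^{(j)}\|_\infty\lesssim1$ that equals $h$ at every cut point in $\{d\le2R\}$.*

Take $\nu=R^cD\ge D\log^2n$, with $c$ so large that the bound in Lemma 4 is at most $n^{-20}$ when $\|b\|^2\le D$. Let $\mathcal E$ be the event that $\mathcal G$ occurs, $Z\in\mathcal T_\nu$, and the conclusions of Lemmas 2(c) and 4 hold. Then $\Pr(\mathcal E)\ge1-2n^{-9}$.

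In Steps 1–3 we work on $\mathcal E$. We fix $a$ and $b$ with $\|a\|_\infty\le1$ and $\|b\|^2\le D$, put $m=\mu+b$, and abbreviate $\psi_i=\psi_i^g$ and $\Psi_i=\Psi_i^g$.

**Step 1: an exact identity.** For small $\eta$, applying $\mathrm{id}+\eta g$ to every coordinate maps $S(Y)$ onto itself. So
$$\int_{S(Y)}\prod_i\phi(z_i+\eta g(z_i)-m_i)\{1+\eta g'(z_i)\}\,dz$$
does not depend on $\eta$. Differentiating at zero gives $a^\top s(m)=\mathrm E_{Q_m}\sum_i\psi_i(z_i,m_i)$. This is the familiar link between invariance and nuisance scores; compare Hallin and Werker (2003).

Group the observations by outcome. For $z\in S(Y)$, the maximum of the group containing $i$ is $\tau(r_i)$, and that of the preceding group is $\tau(l_i)$. Condition on these maxima and on the indices attaining them. The remaining $z_i$ are then independent normals truncated to $C_i'=(\tau(l_i),\tau(r_i)]$. Hence
$$a^\top s(m)=\mathrm E_{Q_m}F(z),\qquad F(z)=\sum_{i\text{ maximal}}\psi_i(z_i,m_i)+\sum_{i\text{ not maximal}}\Psi_i(C_i',m_i). \tag{13}$$

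Both $\psi_i(t,m_i)$ and its $t$-derivative are $\tilde O(1+|t-m_i|)$. By (F2), for any interval $C$ and $t$ in its closure,
$$|\Psi_i(C,m_i)|\lesssim1+|t-m_i|,\qquad|\psi_i(t,m_i)-\Psi_i(C,m_i)|\lesssim(1+|t-m_i|)\min(1,|C|). \tag{14}$$
So replacing a maximal term in (13) by $\Psi_i(C_i',m_i)$ costs $\lesssim b_i^2+\chi_i+\min(1,|C_i'|)1\{|z_i-\mu_i|\le R\}$. The intervals $C_i'$ of different groups are disjoint, so the last terms sum to at most the length of $\{d\le R+1\}$. Therefore
$$F(z)=\sum_i\Psi_i(C_i',m_i)+\tilde O(N+\nu)\qquad\text{for }z\in S(Y)\cap\mathcal U_\nu. \tag{15}$$

**Step 2: linearization.** The derivative of $\Psi_i(C)$ with respect to an endpoint $t$ is
$$\xi_i(t,C)=\pm\phi_i(t)\{\psi_i(t)-\Psi_i(C)\}/P_i(C), \tag{16}$$
with the plus sign at the right endpoint. By (14) and (F3), it satisfies the first condition of Lemma 3. By (F2), it is $\tilde O(1)$ when $C$ is near $i$.

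Let $M$ be the mean of a standard normal truncated to $C-\mu_i$. Then
$$\partial_m\Psi_i(C)=\sum_{t\in\partial C}\{g(t)-a_i\}\,\partial_tM,\qquad\partial_tM=\frac{\phi_i(t)|t-\mu_i-M|}{P_i(C)}. \tag{17}$$
The two numbers $\partial_tM$ sum to one minus the truncated variance. Thus $|\partial_m\Psi_i|\lesssim1$, and likewise $|\partial_m\Psi_i^h|\le2$.

We claim that for $z\in S(Y)\cap\mathcal U_\nu$,
$$\Psi_i(C_i',m_i)=\Psi_i(C_i)+b_i\partial_m\Psi_i(C_i)+\sum_{t\in\partial C_i}\xi_i(t,C_i)e(t)+\tilde O(\rho_i+b_i^2+\chi_i). \tag{18}$$
Since $z_i\in C_i'$, every displayed term is $\tilde O(1+b_i^2+\chi_i)$. We may therefore assume that $\rho_i+b_i^2\le R^{-c}$ for a large $c$.

Suppose that $C_i$ is short. Both endpoints are then dense. Write $\Psi_i$ as a weighted average of $\psi_i(l+v(r-l),m)$ over $v\in[0,1]$, with weights proportional to $\phi(l+v(r-l)-m)$. By the bounds on $g$, its gradient in $(l,r,m)$ has Lipschitz constant $\lesssim1$ when $|l-m|,|r-m|\le R+1$, however small $r-l$ is. Taylor's theorem and Lemma 2(b) give (18).

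Suppose that $C_i$ is long. Write (11) as $U/V$ at $(C_i,\mu_i)$ and as $U'/V'$ at $(C_i',m_i)$. Let $dU$ and $dV$ be the differentials in the direction $(e(l_i),e(r_i),b_i)$. Each of $U$ and $V$ has one term per endpoint.

* At a dense endpoint $t$, Lemma 2(b) and (F3) show that the term changes by its differential plus $\tilde O(\bar\phi_i(t)\{\nu/\omega(t)+b_i^2\})$.
* At a sparse endpoint $t$, moving $\mu_i$ to $m_i$ gives the differential plus $\tilde O(\bar\phi_i(t)b_i^2)$. Moving $t$ to $\tau(t)$ then adds $\tilde O(\theta_i)$. This is because $\bar\phi_i\le\theta_i$ along the way, and the $N(m_i,1)$ mass farther than $2R$ from $\mu_i$ is $O(\phi(2R))=O(\theta_i)$.

By (F2), $\bar\phi_i(t)\lesssim V$ at both endpoints. It follows that
$$|U'-U-dU|+|V'-V-dV|\lesssim V(\rho_i+b_i^2),\qquad(dU)^2+(dV)^2\lesssim V^2(\rho_i+b_i^2).$$
In particular $V'\ge V/2$. Since $|U/V|\lesssim1$, expanding the ratio proves (18).

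**Step 3: the linear terms.** In the second condition of Lemma 3, the two terms $\psi_i(t)$ from (16) cancel. The inner sum at $t$ is thus the left side of (12) with $g$ in place of $h$.

This sum vanishes unless a cell $C$ adjacent to $t$ has another endpoint $t'$ with $d(t')>2R$. Such a cell has length greater than one, so there are $\lesssim N$ such pairs $(t,C)$. For each of them, (F2) gives
$$\phi_i(t)|\Psi_i(C)-\Psi_i^h(C)|\lesssim(1+|t'-\mu_i|)\phi_i(t')\lesssim\phi(2R).$$
So Lemma 3 applies, and the terms of (18) involving $e$ sum to $\tilde O(N\nu)$.

If a cell near $i$ has an endpoint farther than $2R$ from $\mu_i$, then $\phi(R)\lesssim P_i(C)$ by (F2). By (11) and (17), we may therefore replace $g$ by $h$ in the first two terms on the right of (18), at a cost of at most $n^{-10}$ each. The first terms then sum to $a^\top s^*$.

For the second terms, note that for every value of the latent mean, the average of (11) over the cells, weighted by their probabilities, is zero. Differentiating this identity gives $\mathrm E\,\partial_m\Psi_i^h(C_i)=-\mathrm E[\Psi_i^h(C_i)\tilde s_i]$. Hence
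$$\mathrm E\sum_ib_i\partial_m\Psi_i^h(C_i)=-\operatorname{Cov}(a^\top s^*,b^\top\tilde s)=-a^\top Wb.$$
By Hoeffding's inequality, the sum is within $4\nu$ of its mean except with probability $2e^{-2\nu}$.

Combining these bounds with (15), we have $F=a^\top s^*-a^\top Wb+\tilde O(N\nu)$ on $S(Y)\cap\mathcal U_\nu$.

It remains to bound the contribution of $\mathcal U_\nu^c$. By (14), $|F(z)|\lesssim n+\sqrt n\|z-m\|$ on $S(Y)$, and we also have $|a^\top s^*|+|a^\top Wb|\lesssim n$. Moreover $\mathrm E_{Q_m}\|z-m\|^2\lesssim n$, because $\|z-m\|^2\lesssim n$ on $\mathcal U_\nu$ and $\operatorname{tr}\operatorname{Var}Q_m\le n$. Since $Q_m(\mathcal U_\nu^c)\le n^{-20}$, Cauchy–Schwarz shows that this contribution is at most one. We conclude that on $\mathcal E$, outside an event of probability $2e^{-\nu/6}$ that depends on $(a,b)$,
$$|a^\top\{s(\mu+b)-s^*+Wb\}|\lesssim ND. \tag{19}$$

**Step 4: Lemma 1.** By scaling, take $\|a\|_\infty=1$. The variables $\Psi_i^h(C_i)$ are independent and centered. Since $d(Z_i)\le|\varepsilon_i|$, Lemma 5 bounds them by $\mathrm E[(R+|\varepsilon_i|)^c\mid Y_i]$. For $k=\lceil\log^2n\rceil$ their $L_k$ norms are thus $\lesssim1$. So there is a $K\lesssim1$ such that
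$$\mathrm E\big[|\Psi_i^h|^j;\ |\Psi_i^h|>K\big]\le K^je^{-k},\qquad j=0,1,2,3.$$
Truncation at $K$ and Bernstein's inequality give the first assertion of Lemma 1. The second is trivial for $\sigma\le1$. For $\sigma>1$ it follows from the Berry–Esseen theorem and $\sum_i\mathrm E|\Psi_i^h|^3\le K\sigma^2+1$.

In particular, $\|s^*\|_\infty\lesssim1$ with probability at least $1-n^{-9}$. We add this event to $\mathcal E$.

**Step 5: uniformity.** For a unit vector $v$, write $Xv=a'+a''$, where $a''$ retains the $p$ entries of largest magnitude. Then
$$\|a'\|_\infty\le B,\qquad\|a''\|\le B\sqrt p,\qquad\|a''\|_1\le Bp.$$
For $z\in\mathcal U_\nu$,
$$|a''^\top(z-m)|\le R\|a''\|_1+\|a''\|(\sqrt\nu+\sqrt D)\lesssim BD.$$
The complement is negligible as before, so $|a''^\top s(m)|\lesssim BD$. Also $|a''^\top s^*|\lesssim Bp$ and $|a''^\top Wb|\le B\sqrt{pD}$.

Applying (19) to $a'/B$ and $b=X(\beta-\beta_0)$ now gives
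$$|v^\top\{\dot l(\beta)-\Delta+J(\beta-\beta_0)\}|\lesssim BND.$$
Take a union bound over a $1/2$-net of unit vectors and a $1/n$-net of the ball of $\beta$ values. There are at most $(15n)^p$ pairs, while $\nu\ge p\log^2n$. By (1) and (2), the expression in braces is $n$-Lipschitz in $\beta$. This proves the first part of Theorem 1 for finite-valued $G$.

**Step 6: arbitrary $G$.** Fix $n$. Let $Y^{(k)}$ be obtained by rounding each outcome down to a multiple of $2^{-k}$ and clipping it to $[-k,k]$. The corresponding $\sigma$-fields increase to that of $Y$, and $S(Y^{(k)})=S(Y)$ for all large $k$.

Let $\|a\|_\infty\le1$. The version of $a^\top s^*$ for $Y^{(k)}$ is $u_k=\mathrm E[a^\top\varepsilon+T_{h_k}\mid Y^{(k)}]$. By Lemma 5, the $T_{h_k}$ are bounded in $L_2$. Along any subsequence on which they converge weakly, their limit $T$ lies in the closed span of the $T_g$, and $u_k$ converges weakly to $u=\mathrm E[a^\top\varepsilon+T\mid Y]$.

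Each $u_k$ is orthogonal to every $T_g$. The same is then true of $u$, so $u=a^\top s^*$. Furthermore,
$$\mathrm Eu_k^2=\mathrm E[u_ka^\top\varepsilon]\to\mathrm E[u\,a^\top\varepsilon]=\mathrm Eu^2.$$
The efficient scores therefore converge in $L_2$, and their variances converge. Lemma 1 and the first part of Theorem 1 pass to the limit, after enlarging $c$. So does Lemma 4, which involves the data only through $S(Y)$.

Finally, let $G$ be strictly increasing, so that $z\in S(Y)$ implies $z_i=\tau(Z_i)$. On $\mathcal G\cap\{Z\in\mathcal T_\nu\}$, for $z\in S(Y)\cap\mathcal U_\nu$, we have
$$(z_i-Z_i)^2\lesssim\min\{1,\nu/\omega(Z_i)\}+\chi_i.$$
For dense $Z_i$ this is Lemma 2(b). For sparse $Z_i$ it holds because the minimum is at least $R^{-4}$. Summing by Lemma 2(c) and applying Lemma 4 proves the second part of Theorem 1. The parts of Lemma 2 used here do not involve $G$. ∎

### Proof of Lemma 2

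We begin with a counting bound that is also used in the next two proofs. Let $(\zeta_i,t_i)\in[0,1]\times\mathbb R$ be independent for $i\le n$, and let $M(I)=\sum_i\zeta_i1\{t_i\in I\}$. With probability at least $1-e^{-\nu/5}$,
$$\big|\sqrt{M(I)}-\sqrt{\mathrm EM(I)}\big|\le\sqrt\nu\quad\text{for all intervals }I. \tag{20}$$
For a fixed interval, Chernoff's bound and the inequality $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ show that a deviation of $\sqrt\nu/2$ has probability at most $2e^{-\nu/4}$. Choose at most $n$ points such that each complementary open interval has mean mass at most one. Every interval lies between two consecutive unions of these points and gaps whose mean masses differ by at most two. A union bound over the $O(n^2)$ such unions gives (20).

When (20) holds, any disjoint subintervals $I_k$ of an interval $I$ satisfy
$$\sum_k\{(M-\mathrm EM)(I_k)\}^2\le2\nu(M+\mathrm EM)(I)\le2\nu\{3\mathrm EM(I)+2\nu\}. \tag{21}$$

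For (a), condition (9) is a case of (20). Since $\Phi(1-\Phi)\le\phi$, we have $\operatorname{Var}n_Z(t)\le\omega(t)$. By Bernstein's inequality, (10) fails with probability at most $2e^{-\nu/2}$ at each of its $\lesssim N$ points. Lastly, for $z=Z$ we have $\mathrm E\exp(\sum_i\chi_i/4)\le(1+n^{-20})^n\le2$, and Markov's inequality applies.

For (b), let $t$ be dense. By (9) and (10), both $|n_Z-\Omega|$ and $|n_z-\Omega|$ are $O(\sqrt{\nu\omega(t)})$ within $1/R$ of $t$. Let $\delta$ be a large constant multiple of $\sqrt{\nu/\omega(t)}=O(R^{-2})$. Then $n_z(t-\delta)<n_Z(t)<n_z(t+\delta)$, so $|\tau(t)-t|\le\delta$. The claims about $e$ follow by expanding $\Omega$ and using (F1).

Next let $t$ be sparse, and suppose that $t\le t'\le\tau(t)$ with $\omega(t')>R^5\nu$. All points within $2/R$ of $t'$ are dense, so $t<t'-2/R$. But then $\tau(t)\le\tau(t'-2/R)<t'$, a contradiction. The case $\tau(t)\le t'\le t$ is symmetric.

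For (c), first note that
$$\sum_i\mathrm E[\nu/\omega(Z_i);\ |\varepsilon_i|\le R]\le\nu\cdot\text{length}\{d\le R\}\lesssim N\nu.$$
By (F1), this also handles the terms $\rho_i$ from short cells. Long cells contribute in expectation at most
$$\sum_i\ \sum_{C\text{ long, near }i}\Big(\theta_i+\sum_{t\in\partial C\text{ dense}}\frac{\nu\bar\phi_i(t)}{\omega(t)}\Big).$$
There are $\lesssim N$ pairs consisting of a long cell and a dense endpoint, and each contributes at most $2\nu$ by (F3).

Each $i$ has $O(R^2)$ long cells near it, so it remains to bound $\sum_i\theta_i$. Choose one point $t_I$ of the set $\{\omega\le R^5\nu,\ d\le R\}$ in each of the $\lesssim N$ patches meeting it. By (F3), $\theta_i\lesssim\phi(R)+\sum_I\bar\phi_i(t_I)$, so $\sum_i\theta_i\lesssim N\nu$.

The summands in (c), multiplied by $1\{|\varepsilon_i|\le R\}$, are independent and lie in $[0,2]$. Chernoff's bound completes the proof. ∎

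### Proof of Lemma 3

We use a finite form of the inequality of Young (1936). For real sequences $E_1,\dots,E_K$ and $y_1,\dots,y_K$, let $V_E^2$ be the largest sum of squared increments of $E$ along a subsequence. Let $V_y^2$ be the largest sum of squared totals of $y$ over disjoint blocks of consecutive indices. Then
$$\Big|\sum_kE_ky_k\Big|\le\{\max_k|E_k|+(1+\log K)V_E\}V_y. \tag{22}$$
Indeed, by Cauchy–Schwarz some $k\ge2$ has $|(E_k-E_{k-1})y_k|\le V_EV_y/(K-1)$. Delete $E_k$ and merge $y_k$ into $y_{k-1}$. This changes the sum by that amount and increases neither variation. Repeating until one term remains gives (22).

Set $\xi_i(t,C)=0$ when $C$ is not near $i$. This changes nothing on $\mathcal G$, and it changes the sum in the second hypothesis by $\lesssim nN\phi(R)$. By (F2), all coefficients are now $\tilde O(1)$.

Fix a dense patch $I$, and let $\omega_I=\sup_I\omega\ge\nu$. Let $M$ be the signed measure that places mass $\xi_i(t,C_i)\omega_I/\omega(t)$ at $t$, for each $i$ and each $t\in\partial C_i\cap I$. It has at most $2n$ atoms, and its mean has total variation $O(1)$.

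The sum of $\min(1,|C|)$ over pairs $(t,C)$ with $t\in\partial C\cap I$ is at most three. By the first hypothesis and (F3), the expected sum of the absolute masses is $\lesssim\omega_I$. Split the masses into four families according to sign and to left or right endpoint. After dividing by $R^c$, apply (20) and (21) to each family. Except with probability $4e^{-\nu/5}$, the atoms $y$ of $M$, listed in order, satisfy $V_y\lesssim\sqrt{\nu\omega_I}$.

Since $n_z(\tau(t))=n_Z(t)$,
$$E(t):=\omega(t)e(t)=(n_Z-\Omega)(t)-(n_z-\Omega)(\tau(t)).$$
The map $\tau$ is monotone and moves points of $I$ by at most $1/R$. By (9), (21) and Lemma 2(b), both $\sup_I|E|$ and $V_E$ are $O(\sqrt{\nu\omega_I})$ for every $z\in\mathcal T_\nu$.

By (22), the contribution of the patch is $\omega_I^{-1}\int E\,dM=\tilde O(\nu)$. Summing over the $\lesssim N$ dense patches proves the lemma. ∎

### Proof of Lemma 4

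The argument follows the pattern of posterior contraction proofs (Ghosal et al., 2000): we bound a numerator in expectation and a denominator from below.

Partition the line into *blocks*. Each long cell is a block. For each patch, the short cells with left endpoint in that patch form a *short block*, which is an interval of length at most $2/R$. Retain the $K\lesssim N$ blocks that meet $\{d\le R\}$.

An outcome vector $y$ has cell counts $n_C$ and block counts $n_I$. Set $q(y)=0$ if a discarded block is occupied. Otherwise set
$$q(y)=(n+1)^{-K}\prod_I\Big[n_I!\prod_{C\subset I}\frac{\{\Omega(C)/\Omega(I)\}^{n_C}}{n_C!}\Big].$$
This depends only on the counts, and its sum over count vectors is at most one. Write $\mathbb P=N_n(\mu,I)$ and
$$\Lambda=\frac{q(Y)\,\mathbb P\{S(Y)\}}{\prod_iP_i(C_i)}.$$
Distinct vectors $y$ with the same counts have disjoint cones. Therefore
$$\mathrm E[\Lambda\,Q_\mu(\mathcal U_\nu^c)]=\sum_yq(y)\,\mathbb P\{\mathcal U_\nu^c\cap S(y)\}\le\mathbb P(\mathcal U_\nu^c)\le e^{-\nu/6}. \tag{23}$$
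By (1), the cumulant generating function of $Q_\mu$ has Hessian at most $I$ everywhere. So $\int(dQ_{\mu+b}/dQ_\mu)^2dQ_\mu\le e^{\|b\|^2}$, and
$$Q_{\mu+b}(\mathcal U_\nu^c)\le e^{\|b\|^2/2}Q_\mu(\mathcal U_\nu^c)^{1/2}.$$
By Markov's inequality in (23), it now suffices to show that $-\log\Lambda\lesssim N$ with probability at least $1-n^{-10}$.

Work on $\mathcal G\cap\{Z\in\mathcal T_{\nu_0}\}$, where $\nu_0=\log^2n$. Construct a random vector $z$ as follows. For observations in long cells, keep $z_i=Z_i$. In each short block $I$, draw $n_I$ independent points from $\Omega$ normalized on $I$. Assign them to the observations in that block, uniformly among assignments consistent with $S(Y)$. Write $\mathrm E^*$ for expectation over this construction.

Bound $\mathbb P\{S(Y)\}$ below by requiring each coordinate to remain in its observed block. For i.i.d. points in a block, the required ordering has probability $\prod_{C\subset I}n_C!/n_I!$. Writing $\phi_i=w_i\omega$ and $w_i(C)=P_i(C)/\Omega(C)$, we obtain
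$$\Lambda\ge(n+1)^{-K}\,\mathrm E^*\prod_{i:\,C_i\text{ short}}\frac{w_i(z_i)}{w_i(C_i)}.$$

Condition on the group maxima and their indices, as in Step 1. Each non-maximal factor $w_i(z_i)$ becomes $w_i(C_i^*)$, where $C_i^*$ is $(\tau(l_i),\tau(r_i)]$ intersected with the block. On that block, $\log w_i$ is $O(R)$-Lipschitz. Since the intervals $C_i^*$ of different groups are disjoint, making the same replacement for the maximal factors changes the logarithm of the product by $O(1)$ per block. Thus
$$\Lambda\ge e^{-R^cN}\,\mathrm E^*\exp\sum_{i:\,C_i\text{ short}}\log\frac{w_i(C_i^*)}{w_i(C_i)}. \tag{24}$$

We next show that $z\in\mathcal T_{\nu_1}$ with conditional probability at least $1/2$, where $\nu_1$ is a large constant multiple of $\nu_0$. Before assignment the points are independent, so (20) at level $\nu_0$ compares $n_z$ with $\mathrm E^*n_z$.

Any interval splits into at most two pieces of short blocks and a middle interval on which $\mathrm E^*n_z=n_Z$. On a piece $I'$ of a short block $I$, we have $\mathrm E^*n_z(I')=n_Z(I)\Omega(I')/\Omega(I)$. On each of the three parts, therefore, $|\sqrt{\mathrm E^*n_z}-\sqrt\Omega|\le\sqrt{\nu_0}$. The triangle inequality gives (9) for $z$. Condition (10) follows from that for $Z$ and from (9), since $n_z(t)=n_Z(t)$ except in the interiors of short blocks.

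Fix such a $z$, and use Lemmas 2 and 3 at level $\nu_1$. We claim that for short $C_i$,
$$\log\frac{w_i(C_i^*)}{w_i(C_i)}=\sum_{t\in\partial C_i}\xi_i(t,C_i)e(t)+\tilde O(\rho_i),\qquad\xi_i(t,C)=\pm\Big\{\frac{\phi_i(t)}{P_i(C)}-\frac{\omega(t)}{\Omega(C)}\Big\}, \tag{25}$$
again with the plus sign at the right endpoint. Set $\xi_i=0$ for long cells.

These coefficients satisfy the hypotheses of Lemma 3. Indeed $\sum_iP_i(C)\xi_i(t,C)=0$, and for short $C$ with a dense endpoint $t$,
$$P_i(C)|\xi_i(t,C)|=\omega(t)|w_i(t)-w_i(C)|\le\omega(t)|C|\sup_C|w_i'|\lesssim\bar\phi_i(t)|C|.$$

If $\omega(l_i)\le R^5\nu_1$, then $\rho_i\ge R^{-5}$ and all terms in (25) are $\tilde O(1)$, so the claim holds.

Otherwise the whole closed block is dense. Let $t_0$ be its left endpoint. The interval $(\tau(t_0),t_0]$ contains no coordinate of $z$, so by (9) its length is $O(\nu_1/\omega(l_i))$. By Lemma 2(b), the endpoints of $C_i^*$ are then $t+e(t)+\tilde O(\rho_i)$ for $t\in\partial C_i$. Moreover,
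$$\log w_i((l,r))=\log\int_0^1\phi_i(l+v(r-l))\,dv-\log\int_0^1\omega(l+v(r-l))\,dv$$
has first and second derivatives $\tilde O(1)$ on the block, by (F1). Taylor's theorem proves (25).

By Lemmas 2(c) and 3, the sum in (24) is $\tilde O(N)$ for all such $z$, outside an event for $Z$ of total probability at most $n^{-10}$. Hence $-\log\Lambda\lesssim N$, as required. ∎

### Proof of Lemma 5

A nuisance score depends only on the values of its function at the cut points. So $a^\top s^*=\sum_i\Psi_i^h(C_i)$ for some $h$. We take $h$ to be linear on bounded cells and constant on unbounded ones. Equation (12) expresses orthogonality to the score for moving the cut point $t$.

*Values.* Suppose that $h$ attains a maximum $H>1$ at a cut point $t$. Let $M_i^-<M_i^+$ be the means of $\varepsilon_i$ given $Z_i\in C^-$ and given $Z_i\in C^+$. By (11),
$$\Psi_i^h(C^-)\ge-(H-a_i)M_i^->-(H-a_i)M_i^+\ge\Psi_i^h(C^+)$$
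for every $i$, contradicting (12). By symmetry, $|h|\le1$.

*A difference equation.* Let $f(u,v)=\log\int_0^1\phi(u+yv)\,dy$. For $|v|\le1$, its derivatives of any fixed order are bounded by a polynomial in $|u|$. If a cell $C$ has endpoints $t$ and $t+v$, and $h$ has slope $\sigma$ on it, then
$$\Psi_i^h(C)=\sigma\{1+vf_v(t-\mu_i,v)\}+\{h(t)-a_i\}f_u(t-\mu_i,v).$$
Averaging with weights $w_i(t)$ gives
$$\sum_iw_i(t)\Psi_i^h(C)=\sigma\alpha_1(t,v)+h(t)\alpha_2(t,v)+\alpha_3(t,v),\qquad\alpha_1(t,0)=1. \tag{26}$$
By (F1), the $\alpha_j$ and their derivatives up to order two are $\tilde O(1)$ for $d(t)\le4R$ and $|v|\le1$. Choose $\eta=R^{-c}$ so that $\alpha_1\ge1/2$ for $|v|\le\eta$.

Suppose that the cells adjacent to $t$ have their other endpoints at $t+v_-$ and $t+v_+$, where $-\eta<v_-<0<v_+<\eta$. Let their slopes be $\sigma_-$ and $\sigma_+$. Then (12) and (26) give
$$\frac{\sigma_+-\sigma_-}{v_+-v_-}=\sigma_-\gamma_1+h(t)\gamma_2+\gamma_3,\qquad\gamma_j=-\frac{\int_0^1\partial_v\alpha_j(t,v_-+y(v_+-v_-))\,dy}{\alpha_1(t,v_+)}. \tag{27}$$
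The left side is a second divided difference of $h$. The $\gamma_j$ are bounded by some $K\lesssim1$ and are $K$-Lipschitz in $(t,v_-,v_+)$. Decrease $\eta$, keeping it an inverse power of $R$, so that $8K\eta\le1$.

*Slopes.* On a cell of length at least $\eta$, the slope is at most $2/\eta$ in magnitude. Take a shorter cell meeting $\{d\le3R\}$. Adjoin cells to its right until either the total length reaches $\eta$ or the next cell has length at least $\eta$. The resulting run has length less than $2\eta$.

Let $\sigma^*$ be the largest absolute slope in the run. By (27), its slopes differ by at most
$$4\eta K(\sigma^*+2)\le\sigma^*/2+1.$$
If the total length reaches $\eta$, the length-weighted average slope is at most $2/\eta$ in magnitude. Otherwise, let $t$ be the right endpoint of the run. By (F2), the next cell satisfies $|\Psi_i^h(C^+)|=O((1+|t-\mu_i|)/\eta)$. Then (12) and (26) show that the last slope of the run is $\tilde O(1)$. In either case $\sigma^*\le R^c$.

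This argument used only $R\ge10\sqrt{\log n}$. Repeating it with $R+d(t)$ in place of $R$ gives $|h'(t)|\le(R+d(t))^c$ everywhere.

*Smooth interpolation.* Let $\mathcal D$ be the union of the intervals $[j,j+1]$, $j\in\mathbb Z$, that meet $\{d\le2R\}$. Take as nodes the cut points in $\mathcal D$, with their values of $h$. Add as further nodes, with value zero, all integers at distance at least one from these cut points. Consecutive nodes are at most three apart. Consecutive nodes less than $\eta$ apart are consecutive cut points.

The divided differences of orders $j=1,2,3$ on consecutive nodes are all $\tilde O(1)$, by induction on $j$. If the nodes span at least $\eta$, this follows from the bound for order $j-1$. If they span less than $\eta$, then $j=1$ is the slope bound and $j=2$ follows from (27). For $j=3$, the quantities $t$, $v_\pm$, $h(t)$ and $\sigma_-$ at the two middle nodes differ by $\lesssim$ the span. By (27), so do the two second divided differences.

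Favard's theorem (Favard, 1940; see de Boor, 1975) states that data on any finite increasing sequence of nodes have an interpolant whose third derivative is bounded by an absolute constant times the largest third divided difference on consecutive nodes. Apply it to increasing finite sets of our nodes. By Rolle's theorem, within a bounded distance of every point there are points at which $g$, $g'$ and $g''/2$ equal divided differences of orders zero, one and two. Integration then gives $\max_{j\le3}\|g^{(j)}\|_\infty\lesssim1$. An Arzelà–Ascoli limit provides the required function on the whole line. ∎

## References

Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press.

Bickel, P. J. and Ritov, Y. (1997). Local asymptotic normality of ranks and covariates in transformation models. In *Festschrift for Lucien Le Cam*. Springer.

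Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

de Boor, C. (1975). How small can one make the derivatives of an interpolating function? *J. Approx. Theory* 13.

Fan, Y., Han, F., Li, W. and Zhou, X.-H. (2020). On rank estimators in increasing dimensions. *J. Econometrics* 214.

Favard, J. (1940). Sur l'interpolation. *J. Math. Pures Appl.* 19, 281–306.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28.

Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97.

Hallin, M. and Werker, B. J. M. (2003). Semi-parametric efficiency, distribution-freeness and invariance. *Bernoulli* 9.

Hoff, P. D. (2007). Extending the rank likelihood for semiparametric copula estimation. *Ann. Appl. Stat.* 1.

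Hoff, P. and Basu, S. (2026). Extended rank regression for all ordinal data. arXiv:2607.25006.

Kasprzak, M. J., Giordano, R. and Broderick, T. (2022). How good is your Laplace approximation of the Bayesian posterior? arXiv:2209.14992.

Katsevich, A. (2023). Improved dimension dependence in the Bernstein–von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899.

Li, C., Tian, Y., Zeng, D. and Shepherd, B. E. (2022). Asymptotic properties for cumulative probability models for continuous outcomes. arXiv:2206.14426.

Panov, M. and Spokoiny, V. (2015). Finite sample Bernstein–von Mises theorem for semiparametric problems. *Bayesian Anal.* 10.

Pettitt, A. N. (1982). Inference for the linear model using a likelihood based on ranks. *J. R. Stat. Soc. B* 44.

Pettitt, A. N. (1984). Tied, grouped continuous and ordered categorical data: a comparison of two models. *Biometrika* 71.

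Sur, P. and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Natl. Acad. Sci.* 116.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press.

Young, L. C. (1936). An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* 67.
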